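\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\D}{{_0\mathcal{D}_x^\alpha}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The optimal order of the derivative\\
in a fractional isoperimetric problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize $\int_0^T(\D y)^2dx$ subject to $\int_0^Ty^2dx=1$ and
$y(0)=y(T)=0$, with the order $\alpha\in[0,1]$ of the Riemann-Liouville
derivative among the unknowns. The order that gives the least infimum is
unique for every length $T$ but one, and it never lies strictly between
$1/2$ and $1$. As $T$ grows, it leaves $0$, increases continuously to
$1/2$, stays equal to $1/2$ on an interval of lengths containing
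$[2,2\pi]$, and then jumps to $1$. The proof rests on an exact equation
for the singular values of the fractional integral. This equation also
shows that the $L^2$ norm of that operator is a strictly log-concave
function of the order on $(0,1/2]$.
\end{abstract}

\begin{center}
\textbf{Mathematics Subject Classification 2020:} 49R05, 26A33, 47G10.
\end{center}


\section{Introduction}

In an isoperimetric problem one integral is kept fixed while another is
made as small as possible. A basic instance is Wirtinger's problem: among
the curves with $y(0)=y(T)=0$ and $\int_0^Ty^2dx=1$, the least value of
$\int_0^T(y')^2dx$ is $\pi^2/T^2$. In the fractional calculus of variations
\cite{Agrawal} the derivative $y'$ is replaced by a derivative of order
$\alpha$, and the order can itself be varied.

Almeida, Ferreira and Torres \cite{AFT} proved multiplier rules for
fractional isoperimetric problems of fixed order. In a separate part of
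the same paper they gave necessary conditions for problems with a free
order and no integral constraint. Putting the two parts together raises a
question: which order is best for an isoperimetric problem, and is there
only one? We answer it for Wirtinger's problem.

Stationarity conditions in the order were also obtained by
Atanackovi\'c, Konjik, Oparnica and Pilipovi\'c \cite{AKOP}, who applied
them to examples with explicit extremals. For spectral powers of elliptic
operators, Sprekels and Valdinoci \cite{SV} derived optimality conditions
for the exponent, and Pellacci and Verzini \cite{PV} optimized a principal
eigenvalue with respect to it. In Wirtinger's problem spectral powers give
the value $(\pi/T)^{2\alpha}$, which is least at $\alpha=0$ or $\alpha=1$.
The Riemann-Liouville derivative behaves differently. Every order in
$[0,1/2]\cup\{1\}$ is optimal for some length, no other order is ever
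optimal, and the order $1/2$ is optimal for a whole interval of lengths.
Here ``optimal'' refers to the infimum over curves, which for
$0<\alpha\le1/2$ is not attained.

The difficulty is that the first eigenvalue has no known closed form, and
we need the sign of a second derivative with respect to $\alpha$. The
results that we know of are of another kind: bounds for the norm of the
fractional integral that are sharp for large orders \cite{AG}, and
asymptotics of high singular values and eigenvalues at a fixed order
\cite{CK,RKH,Tok}. The closest is that of Chigansky and Kleptsyna
\cite{CK}. For $1/2<\alpha<1$ they showed that the $n$th eigenvalue of our
problem on $[0,1]$ is
$\bigl(\pi n+\frac\pi2(1-\frac1\alpha)+o(1)\bigr)^{2\alpha}$ as
$n\to\infty$. Their method goes back to Ukai \cite{Ukai} and reduces the
eigenvalue problem to an integral equation with kernel $1/(s+t)$. We use a
reduction of this type, with a Wiener-Hopf factor that also occurs in
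\cite{Kw}. What we add is control of the equation down to the first
eigenvalue, uniformly in $\alpha\in(0,1)$, and of its dependence on
$\alpha$.

Section~\ref{sec2} fixes the notation and collects some tools.
Section~\ref{sec3} contains the results. In Section~\ref{sec31} we obtain
the equation for the singular values (Theorem~\ref{thm:phase}).
Sections~\ref{sec32} and~\ref{sec33} treat the orders below and above $1/2$
(Theorems~\ref{thm:convex} and~\ref{thm:chord}). The optimal order is
determined in Section~\ref{sec34} (Theorem~\ref{thm:main}).


\section{Preliminaries on fractional integrals}
\label{sec2}

We refer to \cite{SKM} for the fractional calculus.

\begin{defn}
The Riemann-Liouville integral of order $\alpha\in(0,1]$ is
$$
I^\alpha f(x)=\frac1{\Gamma(\alpha)}\int_0^x(x-t)^{\alpha-1}f(t)\,dt,
$$
and $I^0f=f$. The left Riemann-Liouville derivative of order
$\alpha\in[0,1]$ is $\D y=(I^{1-\alpha}y)'$.
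\end{defn}

If $y$ and $f$ are continuous on $[0,T]$, then $\D y=f$ if and only if
$y=I^\alpha f$.

For $0<\alpha\le1$ the operator $I^\alpha$ is compact on $L^2(0,1)$, and
both it and its adjoint are injective. We write its singular values, in
decreasing order, as
$$
\nu_n(\alpha)^{-\alpha},\qquad n=1,2,\dots,
$$
and we put $\nu=\nu_1$. By scaling, the singular values on $L^2(0,L)$ are
$(L/\nu_n)^\alpha$. The function $x^{\alpha-1}/\Gamma(\alpha)$ depends
continuously on $\alpha$ in $L^1(0,1)$, so each $\nu_n$ is continuous on
$(0,1]$. Classically, $\nu_n(1)=(n-\frac12)\pi$.

The next lemma is an identity of Pohozaev type. For the fractional
Laplacian, see \cite{RS} for the identity and \cite{FGMP} for its use in
proving simplicity.

\begin{lem}
\label{lem:end}
Let $0<\alpha\le1$. Every real eigenfunction $g$ of $I^\alpha(I^\alpha)^*$
on $L^2(0,1)$ is continuous and satisfies $g(1)^2=2\alpha\int_0^1g^2dx$.
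Consequently, $\nu_1<\nu_2<\cdots$.
\end{lem}

\begin{proof}
Let $\lambda>0$ be the eigenvalue. Repeated use of Young's inequality shows
that $g$ is bounded. The operator has the symmetric kernel
$$
\kappa(x,x')=\frac1{\Gamma(\alpha)^2}\int_0^{\min(x,x')}
(x-t)^{\alpha-1}(x'-t)^{\alpha-1}dt,
$$
which is homogeneous of degree $2\alpha-1$ on $(0,\infty)^2$. The function
$G(x)=\int_0^1\kappa(x,x')g(x')dx'$ is the fractional integral of a bounded
function. Hence it is continuous on $[0,\infty)$, and it equals $\lambda g$
on $[0,1]$. For $r<1$, integrate $\kappa(x,x')g(x)g(x'/r)$ over
$(0,1)\times(0,r)$ in both orders. This gives
$$
(1-r^{2\alpha})\lambda\int_0^rg(x)g(x/r)\,dx
=r^{2\alpha}\int_r^1g(x)G(x/r)\,dx.
$$
Dividing by $1-r$ and letting $r\to1$ proves the identity. An eigenspace of
dimension two or more would contain a nonzero $g$ with $g(1)=0$, which is
impossible.
\end{proof}

We use three classical facts (see \cite{HLP,Mus,PW}).
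\begin{itemize}
\item \emph{Hilbert's inequality.} The operator $\mathcal C$ with kernel
$1/(\pi(s+t))$ on $L^2(0,\infty)$ satisfies $0\le\mathcal C\le1$.
\item \emph{Plemelj-Privalov.} Let $\varrho$ be real, H\"older continuous
and exponentially decaying on $[0,\infty)$, with $\varrho(0)=0$. Then
$\mathcal C\varrho$ is bounded on $\mathbb C\setminus(-\infty,0]$ and
continuous up to each side of the cut, and
$\Im\mathcal C\varrho(-t+i0)=-\varrho(t)$.
\item \emph{Paley-Wiener.} An entire function that is
$O\bigl((1+e^{-L\Re s})/(1+|s|)\bigr)$ is the Laplace transform of a
function in $L^2(0,L)$. A function whose Laplace transform is
$O(e^{-L\Re s}/|s|)$ for $\Re s\ge1$ vanishes a.e.\ on $(0,L)$.
\end{itemize}

Finally, for $v\in\mathbb R$ we introduce the mean value
$$
M_v[f(u)]=\frac1\pi\int_{-\infty}^\infty\frac{f(u)}{\cosh(u-v)}\,du.
$$
It is the value at $v+i\pi/2$ of the Poisson integral for the strip
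$0<\Im\zeta<\pi$, with data $f$ on both edges. For $0<a<2$ and
$|\Re b|<1$,
\begin{gather}
\label{mean1}
M_v[\log|\sinh u|]=\log\cosh v,\qquad
M_v\Bigl[\frac{\sinh au}{\sinh u}\Bigr]
=\frac{\cosh av-\cos\frac{\pi a}2}{\sin\frac{\pi a}2\,\cosh v},\\
\label{mean2}
M_v[\cosh bu]=\frac{\cosh bv}{\cos\frac{\pi b}2}.
\end{gather}
The formulas \eqref{mean1} come from the harmonic functions
$\log|\sinh\zeta|$ and
$\Im\bigl[(\cosh a(\zeta-\frac{i\pi}2)-\cos\frac{\pi a}2)/\sinh\zeta\bigr]$.
Formula \eqref{mean2} is the Fourier transform of $1/\cosh$.


\section{Main results}
\label{sec3}

Given $T>0$ and $\alpha\in[0,1]$, consider the problem
\begin{equation}
\label{P}
\begin{gathered}
\int_0^T(\D y)^2dx\longrightarrow\min,\\
\int_0^Ty^2dx=1,\qquad y(0)=y(T)=0.
\end{gathered}
\end{equation}
As in \cite{AFT}, the admissible functions $y$ are continuous and have a
continuous derivative $\D y$ on $[0,T]$.

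\begin{defn}
Let $V_T(\alpha)$ be the infimum in \eqref{P}. An order is \emph{optimal}
for the length $T$ if it minimizes $V_T$ over $[0,1]$.
\end{defn}

We have $V_T(0)=1$, $V_T(1)=\pi^2/T^2$ and
$V_T(\alpha)=T^{-2\alpha}V_1(\alpha)$. Part (a) of the next lemma expresses
the well-known loss of boundary values for $\alpha\le1/2$.

\begin{lem}
\label{lem:red}
{\rm(a)} If $0<\alpha\le1/2$, then $V_T(\alpha)=(\nu(\alpha)/T)^{2\alpha}$,
and the infimum is not attained.

{\rm(b)} If $1/2<\alpha<1$, $\nu_1<p<\nu_2$ and
$\sum_{n\ge1}(\nu_n^{2\alpha}-p^{2\alpha})^{-1}\le0$, then
$V_T(\alpha)\ge(p/T)^{2\alpha}$.
\end{lem}

\begin{proof}
Take $T=1$. Choose orthonormal bases $(f_n)$ and $(g_n)$ with
$I^\alpha f_n=\nu_n^{-\alpha}g_n$ and, by Lemma~\ref{lem:end},
$g_n(1)=\sqrt{2\alpha}$. If $y=I^\alpha f=\sum c_ng_n$, then
$\int_0^1f^2dx=\sum\nu_n^{2\alpha}c_n^2$.

For $\alpha\le1/2$ the functional $f\mapsto I^\alpha f(1)$ on $C[0,1]$ is
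unbounded in the $L^2$ norm, so its kernel is dense in $L^2$. Thus
$V_1(\alpha)=\nu^{2\alpha}$. A minimizer would be $\pm g_1$, which does not
vanish at $1$.

For $\alpha>1/2$ the functional is bounded, so $y(1)=0$ means $\sum c_n=0$.
With $d_n=\nu_n^{2\alpha}-p^{2\alpha}$, the Cauchy-Schwarz inequality and
the hypothesis give
$$
c_1^2\le\sum_{n\ge2}\frac1{d_n}\sum_{n\ge2}d_nc_n^2
\le\frac1{|d_1|}\sum_{n\ge2}d_nc_n^2 .
$$
Hence $\sum_{n\ge1}d_nc_n^2\ge0$, which proves (b).
\end{proof}


\subsection{An equation for the singular values}
\label{sec31}

Let $0<\alpha<1$. For $t>0$ we always write $v=\log t$ and $z=\alpha|v|$.
Define
\begin{equation}
\label{w}
w(t)=\frac{\sin\pi\alpha}{\cosh2\alpha v-\cos\pi\alpha}\,
\exp M_v[\log|\sinh\alpha u|],
\qquad h(t)=-\alpha\frac{\partial}{\partial\alpha}\log w(t).
\end{equation}
Derivatives of $w$ and $h$ with respect to $\alpha$ are taken at fixed $t$.
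We also put
$$
\phi(z)=z\coth z-1,\qquad
\omega(z)=2\phi(z)-z\phi'(z)=z\coth z+\frac{z^2}{\sinh^2z}-2.
$$
The partial fraction expansion of $\coth$ gives
\begin{equation}
\label{series}
\phi(z)=\sum_{n\ge1}\frac{2z^2}{z^2+\pi^2n^2},\qquad
\omega(z)=\sum_{n\ge1}\Bigl(\frac{2z^2}{z^2+\pi^2n^2}\Bigr)^2 .
\end{equation}

\begin{lem}
\label{lem:w}
Let $0<\alpha<1$ and $c=\cos(\pi\alpha/2)$.
\begin{itemize}
\item[\rm(a)] $w\le c/(c+\cosh z)\le1/2$ and $w\le e^{-z}$.
\item[\rm(b)] $h\ge\phi(z)+\pi^2\alpha^2/12$ and
$\alpha\,\partial_\alpha h\ge2h-\omega(z)$.
\item[\rm(c)] If $\alpha\le1/2$, then
$$
w\ge\frac1{2\sqrt2\cosh(v/2)},\qquad
h\le H(z):=z\tanh2z+\frac{\pi^2-16z^2}{8\pi\cosh2z},
$$
and $H$ is increasing.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $Z$ be the exponential factor in \eqref{w}. Jensen's inequality and
\eqref{mean1} give
$$
Z\le\cosh v\;M_v\Bigl[\frac{\sinh\alpha u}{\sinh u}\Bigr]
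=\frac{\cosh z-c}{\sin(\pi\alpha/2)}.
$$
Since $\cosh2z-\cos\pi\alpha=2(\cosh^2z-c^2)$, the first bound follows.
Next, $\log|\sinh\alpha\zeta|$ is harmonic in the strip, and
$|\sinh\alpha(u+i\pi)|\ge|\sinh\alpha u|$. Hence
$Z\le|\sinh\alpha(v+i\pi/2)|$, and
$$
w^2\le\frac{\sin^2\pi\alpha}{2(\cosh2z-\cos\pi\alpha)}
=\frac{e^{-2z}\sin^2\pi\alpha}{\sin^2\pi\alpha+(e^{-2z}-\cos\pi\alpha)^2}
\le e^{-2z}.
$$

(b) Differentiating \eqref{w}, we find
\begin{equation}
\label{h1}
h=2\Re\phi(z+i\pi\alpha/2)-M_0[\phi(z+\alpha u)]-\phi(i\pi\alpha).
\end{equation}
By \eqref{series} and the expansion $1/(2\sinh^2(x/2))=2\sum ne^{-nx}$,
$$
\phi(\zeta)=\int_0^\infty\frac{1-\cos(\zeta x/\pi)}{2\sinh^2(x/2)}\,dx,
\qquad|\Im\zeta|<\pi.
$$
Insert this in \eqref{h1} and use \eqref{mean2}. With $C=\cosh(\alpha x/2)$
and $\gamma=\cos(zx/\pi)$, we obtain $h=\phi(z)+r(\alpha,z)$, where
\begin{equation}
\label{h2}
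r(\alpha,z)=\int_0^\infty(C-1)\Bigl(2C+2-2\gamma-\frac\gamma C\Bigr)
\frac{dx}{2\sinh^2(x/2)}.
\end{equation}
The second factor increases with $C$ and is at least $1$. The quotient
$(C-1)/\alpha^2$ increases with $\alpha$ and is at least $x^2/8$. Hence
$r/\alpha^2$ increases with $\alpha$ at fixed $z$, and it is at least
$\pi^2/12$.

We claim that $r$ is also nondecreasing in $z$. The function $\Im\phi''$ is
bounded and harmonic in the half-strip $\Re\zeta>0$, $0<\Im\zeta<\pi/2$. It
vanishes on both axes and equals $-\pi\tanh x/\cosh^2x$ at $x+i\pi/2$. So
it is nonpositive. By the Cauchy-Riemann equations,
$\Re\phi'(z+i\pi\alpha/2)\ge\phi'(z)$, and $\phi'''\le0$ on $(0,\infty)$.
As $\phi''$ is even, the latter gives
$\phi'(z+b)+\phi'(z-b)\le2\phi'(z)$ for real $b$. Therefore
$M_0[\phi'(z+\alpha u)]\le\phi'(z)$, and \eqref{h1} yields
$\partial_zr\ge0$. It follows that
$$
\alpha\,\partial_\alpha h=z\phi'(z)+\alpha\,\partial_\alpha r+z\,\partial_zr
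\ge z\phi'(z)+2r=2h-\omega(z).
$$

(c) Since $h>0$, the weight $w$ decreases with $\alpha$. For $\alpha=1/2$
it equals $\exp M_v[-\log(2\cosh(u/2))]$, by \eqref{mean1}. Jensen's
inequality and \eqref{mean2} give the lower bound.

By the proof of (b), $h\le\phi(z)+r(1/2,z)$, and the right-hand side
increases with $z$. To evaluate it, differentiate the second formula in
\eqref{mean1} at $a=0$ and at $a=1$:
$$
M_v\Bigl[\frac u{\sinh u}\Bigr]=\frac{v^2+\pi^2/4}{\pi\cosh v},\qquad
M_v[u\coth u]=\frac{v\sinh v+\pi/2}{\cosh v}.
$$
Since $\coth(\zeta/2)=\coth\zeta+1/\sinh\zeta$, formula \eqref{h1} with
$\alpha=1/2$ and $v=2z$ now gives $H(z)$.
\end{proof}

For $L>0$ put
$$
m(t)=w(t)e^{-Lt},\qquad d\mu=\frac1\pi\,m(t)\,dt,\qquad
Kf(s)=\int_0^\infty\frac{f(t)}{s+t}\,d\mu(t).
$$
On $L^2(\mu)$ the operator $K$ is unitarily equivalent to
$\sqrt m\,\mathcal C\sqrt m$. Hence, in the sense of quadratic forms,
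\begin{equation}
\label{K}
0\le K\le m\le1/2,
\end{equation}
where $m$ stands for multiplication by $m$. For $\varepsilon=\pm1$ the
equation
\begin{equation}
\label{Phi}
\Phi=1+\varepsilon K\Phi
\end{equation}
therefore has a unique solution in $L^2(\mu)$. The equation itself extends
$\Phi$ holomorphically to $\mathbb C\setminus(-\infty,0]$.

By \eqref{h2}, the derivatives of $\log w$ in $\alpha$ grow at most
polynomially in $|v|$, locally uniformly in $\alpha$. As $w\le e^{-z}$, the
function $m$ depends smoothly on $(\alpha,L)$ in $L^1\cap L^\infty$. So
$m\Phi=(1-\varepsilon m\mathcal C)^{-1}m$ and $\Phi-1$ depend smoothly on
$(\alpha,L)$ in $L^2(dt)$. This justifies the differentiations below. We
set
$$
\delta=-\arg\Phi(i),\qquad d\sigma=\frac{\Phi(t)^2}{1+t^2}\,d\mu(t),
$$
with the principal value of the argument.

\begin{lem}
\label{lem:Phi}
Let $0<\alpha<1$ and $L\ge4/3$.
\begin{itemize}
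\item[\rm(a)] $|\Phi(t)|\le(1+1/t)^{1/6}$ for $t>0$, and
$|\Phi(i)-1|\le\int|\Phi|\,d\mu<1/6$.
\item[\rm(b)] If $\varepsilon=1$, then $\Phi(t)\ge1$ and
$0<2\delta\le2\int\Phi\,(1+t^2)^{-1}d\mu<0.232$.
\item[\rm(c)] The function $\varepsilon\delta$ is positive and decreasing
in $L$, and
$$
\frac{\partial(L+2\delta)}{\partial L}=\frac1{|\Phi(i)|^2},\qquad
\alpha\frac{\partial\delta}{\partial\alpha}
=-\frac{\varepsilon}{|\Phi(i)|^2}\int h\,d\sigma .
$$
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $S(t)=(1+1/t)^{1/6}$. Then
\begin{equation}
\label{S}
S\,d\mu\le\frac1{2\pi}\,t^{-1/6}e^{-7t/6}dt,\qquad
S(s)=1+\frac1{2\pi}\int_0^1\frac{t^{-1/6}(1-t)^{1/6}}{s+t}\,dt,
\end{equation}
the second relation being Cauchy's formula. The function
$t^{-1/6}\bigl[(1-t)_+^{1/6}-e^{-7t/6}\bigr]$ changes sign once, from
positive to negative. Its integral is
$\frac\pi3-\Gamma(\frac56)(\frac67)^{5/6}>\frac\pi3-1>0$. So its integral
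against the positive decreasing function $1/(s+t)$ is positive, and
$1+KS\le S$. The Neumann series for \eqref{Phi} now gives $|\Phi|\le S$.
Finally, $\int S\,d\mu<1/(2\pi)<1/6$.

(b) The Neumann series gives $\Phi\ge1$. Thus $\Re\Phi(i)\ge1$, and
$0<\delta\le-\Im\Phi(i)=\int\Phi\,(1+t^2)^{-1}d\mu$. By \eqref{S} and the
Cauchy-Schwarz inequality, twice this integral is at most
$$
\frac1\pi\Bigl(\int_0^\infty t^{-1/6}e^{-7t/3}dt
\int_0^\infty\frac{t^{-1/6}dt}{(1+t^2)^2}\Bigr)^{1/2}
=\frac1\pi\Bigl(\Gamma(\tfrac56)(\tfrac37)^{5/6}\,
\frac{7\pi}{24\sin\frac{5\pi}{12}}\Bigr)^{1/2}<0.232 .
$$

(c) Take two pairs $(\alpha,L)$ with the same $\varepsilon$, and mark the
corresponding objects by the indices $1$ and $2$. Multiply the expressions
\eqref{Phi} for $\Phi_1(i)$ and $\Phi_2(-i)$, and use
$$
\frac1{(t+i)(t'-i)}=\frac1{t+t'}\Bigl(\frac1{t+i}+\frac1{t'-i}\Bigr).
$$
A second use of \eqref{Phi} gives
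$$
\Phi_1(i)\overline{\Phi_2(i)}
=1+\varepsilon\int\frac{\Phi_1\Phi_2}{t+i}\,d\mu_1
+\varepsilon\int\frac{\Phi_1\Phi_2}{t-i}\,d\mu_2 .
$$
For equal pairs this reads $|\Phi(i)|^2=1+2\varepsilon\int t\,d\sigma$. In
general its imaginary part is
$$
|\Phi_1(i)\Phi_2(i)|\sin(\delta_2-\delta_1)
=\varepsilon\int\frac{\Phi_1\Phi_2}{1+t^2}\,d(\mu_2-\mu_1).
$$
Passing to difference quotients, we get
$|\Phi(i)|^2\partial_L\delta=-\varepsilon\int t\,d\sigma$ and
$|\Phi(i)|^2\alpha\,\partial_\alpha\delta=-\varepsilon\int h\,d\sigma$.
Both formulas of (c) follow. Also $\varepsilon\delta$ decreases in $L$, and
it tends to $0$ as $L\to\infty$.
\end{proof}

\begin{thm}
\label{thm:phase}
Let $0<\alpha<1$, $n\ge1$ and $\varepsilon=(-1)^{n-1}$. Then
$\nu_n(\alpha)$ is the only solution $L\ge4/3$ of
\begin{equation}
\label{phase}
L+2\delta=(n-\tfrac12)\pi .
\end{equation}
It is a smooth function of $\alpha$ and, with $\sigma$ taken at $L=\nu_n$,
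\begin{equation}
\label{deriv}
\alpha\,\nu_n'(\alpha)=2\varepsilon\int h\,d\sigma .
\end{equation}
Moreover, $4/3<\nu<\pi/2$ and $\nu_n\ge\nu+(n-1)\pi$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:Phi}, $L+2\delta$ has a positive derivative in $L$, tends
to infinity, and is less than $4/3+0.232<\pi/2$ at $L=4/3$. So
\eqref{phase} has a unique solution $L=L_n(\alpha)>4/3$. This solution is
smooth and satisfies \eqref{deriv}. We show that $1$ is a singular value of
$I^\alpha$ on $L^2(0,L)$ by writing down the Laplace transform of a
singular function.

The function $\Lambda(s)=(1-(-s^2)^\alpha)/(1+s^2)$ is holomorphic and has
no zeros off the real axis. Let
$$
X(s)=\exp\Bigl(\frac s\pi\int_0^\infty
\frac{\log\Lambda(i\xi)}{s^2+\xi^2}\,d\xi\Bigr),\qquad\Re s>0,
$$
be the outer function with $|X(i\xi)|^2=\Lambda(i\xi)$. The relation
$X(s)X(-s)=\Lambda(s)$ continues $X$ to $\mathbb C\setminus(-\infty,0]$.
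There $|X(s)|(1+|s|)^{1-\alpha}$ lies between two positive constants,
because the same holds for $|\Lambda(s)|(1+|s|)^{2-2\alpha}$. The
substitution $\xi=e^u$ gives
$$
X(t)^2=t^{\alpha-1}\exp M_v\Bigl[\log\frac{\sinh\alpha u}{\sinh u}\Bigr].
$$
Hence $s^{(1-\alpha)/2}X(s)$ is invariant under $s\mapsto1/s$, so that
\begin{equation}
\label{Xi}
X(i)/X(-i)=e^{i\pi(\alpha-1)/2}.
\end{equation}
Since $1/X(-t+i0)=(1+t^2)X(t)/(1-t^{2\alpha}e^{i\pi\alpha})$, the formula
for $X(t)^2$, together with \eqref{mean1} and \eqref{w}, also gives
\begin{equation}
\label{jump}
\Im\frac{t^{-\alpha}}{X(-t+i0)}
=\Im\frac{t^\alpha e^{i\pi\alpha}}{X(-t+i0)}=\frac{w(t)}{X(t)}.
\end{equation}

Near $0$ we have $\Phi(t)=O(t^{-1/6})$ and $m(t)\le t^\alpha$. Finitely
many iterations of \eqref{Phi} show that $\Phi$ is bounded on $(0,\infty)$.
Then $t\Phi'(t)$ is bounded as well, and so is $tw'(t)/w(t)$. It follows
that $m\Phi$ is H\"older continuous and vanishes at $0$. By the
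Plemelj-Privalov theorem, $\Phi$ is bounded on the cut plane and
$\Im\Phi(-t+i0)=-\varepsilon m(t)\Phi(t)$.

For nonreal $s$ define
$$
G(s)=\frac1{1+s^2}\left[\frac{\Phi(-s)}{X(s)}
+\varepsilon e^{-Ls}\frac{(-s)^\alpha\Phi(s)}{X(-s)}\right].
$$
The bracket takes conjugate values at conjugate points. By \eqref{jump} it
is real at $s=-t+i0$ and at $s=t-i0$, and it is bounded near $0$. Hence it
is entire. By \eqref{Xi} and \eqref{phase}, its value at $s=i$ is
$$
\frac{\Phi(-i)}{X(i)}\bigl(1+\varepsilon e^{-i(L+2\delta+\pi/2)}\bigr)=0.
$$
So $G$ is entire. It is nonzero for large positive $s$, and it is
$O\bigl((1+e^{-L\Re s})/(1+|s|)\bigr)$. Thus $G$ is the Laplace transform
of a nonzero $g\in L^2(0,L)$.

Put $f(x)=\varepsilon g(L-x)$ and extend $f$ and $g$ by zero. Since
$s^\alpha(-s)^\alpha=(-s^2)^\alpha$, the transform of $I^\alpha f-g$ is
$$
\varepsilon s^{-\alpha}e^{-Ls}G(-s)-G(s)
=\varepsilon e^{-Ls}s^{-\alpha}X(s)\Phi(s).
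$$
This is $O(e^{-L\Re s}/|s|)$ for $\Re s\ge1$, so $I^\alpha f=g$ on $(0,L)$.
The reflection $x\mapsto L-x$ turns this into $(I^\alpha)^*g=f$. Therefore
$L_n(\alpha)=\nu_k(\alpha)$ for some $k=k(\alpha)$.

As $\alpha\to1$, we have $w\to0$ uniformly by Lemma~\ref{lem:w}(a). Hence
$\delta\to0$ and $L_n(\alpha)\to\nu_n(1)$. The functions $\nu_k$ are
continuous on $(0,1]$ and never meet, by Lemma~\ref{lem:end}. So
$k(\alpha)$ is locally constant, and it equals $n$.

Finally, we use Lemma~\ref{lem:Phi}(c). For $n=1$ we have $\delta>0$, so
$\nu<\pi/2$. For even $n$ we have $\delta<0$, so $\nu_n>(n-\frac12)\pi$.
For odd $n$ the value of $\delta$ at $L=\nu_n$ is at most its value at
$L=\nu$. In both cases $\nu_n\ge\nu+(n-1)\pi$.
\end{proof}

\begin{rem}
Since $h>0$, the function $\nu_n$ is strictly increasing on $(0,1]$ for odd
$n$ and strictly decreasing for even $n$. In particular, on $L^2(0,1)$ the
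quantity $\|I^\alpha\|^{1/\alpha}$ decreases on $(0,1]$, and
$(2/\pi)^\alpha<\|I^\alpha\|<(3/4)^\alpha$ for $0<\alpha<1$.
\end{rem}


\subsection{Orders up to one half}
\label{sec32}

\begin{thm}
\label{thm:convex}
For $0<\alpha\le1/2$ one has $(\alpha\log\nu(\alpha))''>0$. Hence $V_T$ is
strictly log-convex on $[0,1/2]$, and the norm of $I^\alpha$ on $L^2(0,T)$
is strictly log-concave on $(0,1/2]$.
\end{thm}

\begin{proof}
Take $\varepsilon=1$ and $L=\nu(\alpha)$, and let a dot denote
$\alpha\,d/d\alpha$ along this curve. Put $\eta=\dot\nu=2\int h\,d\sigma$.
Then
$$
(\alpha\log\nu)''=\frac{2J}{\alpha\nu},\qquad
J=\frac12\Bigl(\eta+\dot\eta-\frac{\eta^2}\nu\Bigr).
$$
We bound $J$ from below by the integral of an explicit function $P$, and
then compare the positive and negative parts of $P$.

\medskip
\emph{Step 1: reduction to one integral.}
Let $B=K(1-K)^{-1}$. We have $\dot m=-(h+\eta t)m$, and \eqref{Phi} gives
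$\dot\Phi=-B[(h+\eta t)\Phi]$. With the scalar product of $L^2(\mu)$,
\begin{equation}
\label{J}
J=\int(h+\dot h-h^2)\,d\sigma-\eta\int\Bigl(t+\frac1\nu\Bigr)h\,d\sigma
-2\Bigl\langle\frac{h\Phi}{1+t^2},B[(h+\eta t)\Phi]\Bigr\rangle .
\end{equation}
The operators $K$, $(1-K)^{-1}$ and $B$ preserve pointwise positivity.
Since $K(t\Phi)\le\int\Phi\,d\mu<1/6$, we get $B(t\Phi)\le\Phi/6$. By
\eqref{K}, $B\le m/(1-m)$ as a quadratic form. As $(1+t^2)e^{-Lt}\le1$,
$$
\Bigl\langle\frac{h\Phi}{1+t^2},B(h\Phi)\Bigr\rangle
\le\langle h\Phi,B(h\Phi)\rangle\le\int\frac w{1-w}\,h^2d\sigma .
$$
Insert these bounds in \eqref{J}, together with $1/\nu<3/4$ and
Lemma~\ref{lem:w}(b). The result is
$$
J\ge\int\Bigl[(3-q)h-\omega(z)-\frac{1+w}{1-w}\,h^2\Bigr]d\sigma,
\qquad q=2\int\Bigl(t+\frac{13}{12}\Bigr)h\,d\sigma .
$$

We have $H(0.6)<0.6$ and $H(\pi/4)<0.73$, and $H(z)\le z$ for $z\ge\pi/4$.
By Lemma~\ref{lem:w}, therefore, $hw\le\max(0.365,ze^{-z})\le1/e$. Also
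$\Phi^2\le t^{-1/3}(1+t/3)$. Hence
\begin{equation}
\label{eta}
\begin{split}
\eta\le2\int(1+t^2)h\,d\sigma
&\le\frac2{\pi e}\int_0^\infty t^{-1/3}\Bigl(1+\frac t3\Bigr)e^{-4t/3}dt\\
&=\frac7{3\pi e}\,\Gamma(\tfrac23)(\tfrac34)^{2/3}<0.31 .
\end{split}
\end{equation}
Since $t+13/12<1.28(1+t^2)$, we get $q<0.4$. With Lemma~\ref{lem:w}(a) this
gives
$$
J\ge\int P\,d\sigma,\qquad
P=2.6\,h-\omega(z)-\min\bigl(3,\coth\tfrac z2\bigr)\,h^2 .
$$

\medskip
\emph{Step 2: pointwise bounds.} We claim that
\begin{equation}
\label{Pbound}
P\ge1.5\,\alpha^2\quad\text{for }z\le0.6,\qquad
P\ge-z(z-1.6)_+\quad\text{for all }z.
\end{equation}

Let $z\le\pi/4$. By \eqref{series}, $\omega\le\phi^2\le z^2h/3$, so
$P\ge h(2.6-z^2/3-3h)$. This is positive because $h<0.73$. If $z\le0.6$,
then $P\ge h(2.48-3h)$ and $0.8\alpha^2\le h\le0.6$. The last bound for $P$
is concave in $h$, and it is at least $1.5\alpha^2$ at both ends of this
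range.

Let $z\ge\pi/4$, so that $\phi(z)\le h\le z$. It suffices to prove that
$$
\frac{\omega(z)}h+h\coth\frac z2\le1+\max(z,1.6).
$$
The left-hand side is convex in $h$, so we check the two ends. For
$h=\phi(z)$ we use $\omega\le\phi$ and $\phi\coth(z/2)\le z$. Both are
equivalent to $z\le\sinh z$. For $h=z$ the left-hand side is
$$
Q(z)=1+z-\frac{2-E(z)}z,\qquad
E(z)=\frac{2z}{e^{2z}-1}+\frac{z^2}{\sinh^2z}+\frac{2z^2}{e^z-1}.
$$
Each term of $E$ decreases for $z\ge1.6$, and $E(1.6)<1.89$. So
$Q(z)\le1+z$ for $z\ge1.6$. On $(0,1.6]$ the function $\omega(z)/z$
increases, by \eqref{series}, and so does $z\coth(z/2)$. Hence
$Q(z)\le Q(1.6)\le2.6$ there. This proves \eqref{Pbound}.

\medskip
\emph{Step 3: integration.}
For $0.31\le t\le1.81$ we have $|v|\le1.2$. Hence $z\le0.6$, and
$w>0.298$ by Lemma~\ref{lem:w}(c). Recall that $\Phi\ge1$ and $L<\pi/2$.
The function $e^{-\pi t/2}/(1+t^2)$ is convex, so the midpoint rule with
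step $1/2$ bounds its integral from below. Thus
\begin{align*}
\pi\int P_+\,d\sigma
&\ge1.5\cdot0.298\,\alpha^2\int_{0.31}^{1.81}\frac{e^{-\pi t/2}}{1+t^2}\,dt\\
&\ge0.447\,\alpha^2\cdot\frac{0.315+0.089+0.025}2>0.095\,\alpha^2 .
\end{align*}

For the negative part we use
$\pi\,d\sigma\le e^{-z}t^{2/3}e^{-t}(1+t^2)^{-1}dv$. For $v<0$ this is at
most $e^{-z}e^{-2|v|/3}dv$. For $v>0$ and $z\ge1.6$ we have $t>24$, and the
same bound holds with an extra factor $e^{-24}$. Put
$k=1+2/(3\alpha)\ge7/3$. By \eqref{Pbound},
\begin{align*}
\pi\int P_-\,d\sigma
&\le\frac{1.001}\alpha\int_{1.6}^\infty z(z-1.6)e^{-kz}dz\\
&=1.001\,\alpha^2\cdot\frac{27}8(k-1)^3e^{-1.6k}
\Bigl(\frac{1.6}{k^2}+\frac2{k^3}\Bigr).
\end{align*}
The logarithmic derivative in $k$ of the coefficient of $\alpha^2$ is at
most $3/(k-1)-2/k-1.6$, which is negative for $k\ge7/3$. At $k=7/3$ the
coefficient is less than $0.087$. Therefore
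$\pi J>(0.095-0.087)\alpha^2>0$.

The remaining assertions follow from Lemma~\ref{lem:red}(a), from
$\|I^\alpha\|=(T/\nu)^\alpha$, and from $\alpha\log\nu(\alpha)\to0$ as
$\alpha\to0$.
\end{proof}


\subsection{Orders above one half}
\label{sec33}

For $\alpha>1/2$ the condition $y(T)=0$ raises the infimum. We show that it
does so by enough to exclude every order in $(1/2,1)$.

\begin{thm}
\label{thm:chord}
Let $1/2<\alpha<1$ and $T>0$. Then
\begin{equation}
\label{chord}
V_T(\alpha)\ge T^{-2\alpha}\Bigl(\nu(\alpha)+\pi-\frac\pi{2\alpha}\Bigr)^{2\alpha}
>V_T(\tfrac12)^{2-2\alpha}\,V_T(1)^{2\alpha-1}.
\end{equation}
\end{thm}

\begin{proof}
Put
$$
p=\nu+\pi-\frac\pi{2\alpha},\qquad\xi_n=\nu+(n-1)\pi,\qquad
\psi(\xi)=\frac1{\xi^{2\alpha}-p^{2\alpha}}.
$$
Then $\xi_1<p<\xi_2$, and $\psi(\nu_n)\le\psi(\xi_n)$ by
Theorem~\ref{thm:phase}. By Lemma~\ref{lem:red}(b), the first inequality
will follow from $\sum\psi(\xi_n)\le0$.

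Integrate the function
$$
\frac{\psi(\xi)}{1-e^{-2i(\xi-\nu)}}
=\frac{\psi(\xi)}2\bigl(1-i\cot(\xi-\nu)\bigr)
$$
along the boundary of the first quadrant, passing above the poles $\xi_n$
and $p$. The arcs $|\xi|=\xi_n+\pi/2$ contribute nothing in the limit,
because $2\alpha>1$. The residue of $\psi$ at $p$ is
$R=p^{1-2\alpha}/(2\alpha)$. Taking real parts, we find
\begin{multline*}
\frac12\,\mathrm{p.v.}\!\int_0^\infty\psi\,d\xi
-\frac{\pi R}2\cot(p-\nu)-\frac\pi2\sum_{n\ge1}\psi(\xi_n)\\
=\int_0^\infty\Im\frac1{(p^{2\alpha}-t^{2\alpha}e^{i\pi\alpha})
(1-e^{2t+2i\nu})}\,dt .
\end{multline*}
The principal value equals $-\pi R\cot(\pi/(2\alpha))$, so the first two
terms cancel by the choice of $p$. Both $\pi\alpha$ and $2\nu$ lie in
$(\pi/2,\pi)$. Hence both factors of the last denominator lie in the open
fourth quadrant, and the integral on the right is positive. Thus
$\sum\psi(\xi_n)<0$.

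For the second inequality write $\nu=\frac\pi2(1-d)$, where $d>0$. By
Lemma~\ref{lem:w}(a),
$$
w\le\frac{\cos(\pi\alpha/2)}{\cosh(v/2)}\le\pi(1-\alpha)\frac{\sqrt t}{1+t}.
$$
Since $\pi d/2=2\delta$, Lemma~\ref{lem:Phi} gives
$$
d\le\frac{4(1-\alpha)}\pi\int_0^\infty
\frac{t^{1/3}e^{-4t/3}}{(1+t)^{5/6}(1+t^2)}\,dt .
$$
By the Cauchy-Schwarz inequality, the square of this integral is at most
$$
\int_0^\infty t^{2/3}e^{-8t/3}dt
\int_0^\infty\frac{(1+t/3)\,dt}{(1+t)^2(1+t^2)^2}
=\Gamma(\tfrac53)(\tfrac38)^{5/3}\,\frac{2\pi-1}{12}<0.28^2 .
$$
So $d<0.36(1-\alpha)$. In terms of $\theta=1/\alpha-1\in(0,1)$,
\begin{equation}
\label{d}
d<\frac{0.36\,\theta}{1+\theta}<\theta\,\frac{70-13\theta}{192}
<\theta\Bigl[\frac14+\frac{2-\theta}{24}
+\frac{(2-\theta)(3-\theta)}{192}\Bigr].
\end{equation}
Expand $(1-x)^\theta$ in its binomial series at $x=(1+d)/2>1/2$. All terms
after the first are negative. Keeping those up to $x^4$ and using
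\eqref{d}, we get
$$
2\Bigl(\frac{1-d}2\Bigr)^\theta<2-\theta(1+d)-(1-\theta)d
=2-\theta-d=\frac{2p}\pi .
$$
As $\nu$ is increasing,
$p>\nu(\alpha)^\theta\pi^{1-\theta}>\nu(\frac12)^\theta\pi^{1-\theta}$.
Divide by $T$ and raise to the power $2\alpha$. Since
$V_T(\frac12)=\nu(\frac12)/T$ and $V_T(1)=\pi^2/T^2$, this is the second
inequality in \eqref{chord}.
\end{proof}


\subsection{Dependence on the length of the interval}
\label{sec34}

Write $\ell(\alpha)=\alpha\log\nu(\alpha)$, with $\ell(0)=0$, and define
$$
T_1=\lim_{\alpha\to0}\nu(\alpha),\qquad T_2=e^{\ell'(1/2)},\qquad
T_3=\frac{\pi^2}{\nu(1/2)}.
$$

\begin{thm}
\label{thm:main}
One has $4/3\le T_1<T_2<2$ and $2\pi<T_3<3\pi^2/4$. The optimal orders of
problem \eqref{P} are the following.
\begin{itemize}
\item[\rm(i)] If $T\le T_1$, the only optimal order is $0$.
\item[\rm(ii)] If $T_1<T<T_2$, there is exactly one optimal order. As a
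function of $T$, it is a smooth increasing bijection of $(T_1,T_2)$ onto
$(0,1/2)$.
\item[\rm(iii)] If $T_2\le T<T_3$, the only optimal order is $1/2$.
\item[\rm(iv)] If $T=T_3$, the optimal orders are $1/2$ and $1$.
\item[\rm(v)] If $T>T_3$, the only optimal order is $1$.
\end{itemize}
\end{thm}

\begin{proof}
The limit $T_1$ exists and is at least $4/3$ by Theorem~\ref{thm:phase},
which also gives the bounds for $T_3$. By Theorem~\ref{thm:convex}, $\ell$
is strictly convex on $[0,1/2]$. Its derivative increases from $\log T_1$
to $\log T_2$, so $T_1<T_2$. At $\alpha=1/2$, estimate \eqref{eta} gives
$$
T_2=\nu e^{\eta/\nu}<\tfrac\pi2\,e^{0.31\cdot3/4}<2 .
$$

On $[0,1/2]$ we have $\frac12\log V_T(\alpha)=\ell(\alpha)-\alpha\log T$.
So $V_T$ has a unique minimum point in that interval. This point is $0$ if
$T\le T_1$, and it is $1/2$ if $T\ge T_2$. Otherwise it is the solution of
$\ell'(\alpha)=\log T$, which is smooth and increasing in $T$ because
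$\ell''>0$.

By Theorem~\ref{thm:chord}, $V_T(\alpha)>\min\{V_T(\frac12),V_T(1)\}$ for
$1/2<\alpha<1$. So the only other candidate is $\alpha=1$. Since
$V_T(\frac12)/V_T(1)=T/T_3$ and $T_2<T_3$, all five cases follow.
\end{proof}

\begin{rem}
By Lemma~\ref{lem:red}(a) and Theorem~\ref{thm:main}, the minimum of
\eqref{P} over pairs $(y,\alpha)$ with $0<\alpha\le1$ is attained if and
only if $T\ge T_3$. The minimizers are then the classical ones, $\alpha=1$
and $y=\pm\sqrt{2/T}\sin(\pi x/T)$. For $T_2<T\le T_3$ the left derivative
of $\log V_T$ at the optimal order $1/2$ is $2\log(T_2/T)<0$. This order is
thus a corner of $V_T$, and it cannot be found by setting the derivative
equal to zero.
\end{rem}

\begin{example}
Let $T=\pi$. The orders $0$ and $1$ both give the value $1$, whereas the
optimal order $1/2$ gives $\nu(1/2)/\pi\in(0.42,0.5)$. For every
$\alpha\in[0,1]$ and every admissible $y$ with $y(0)=y(\pi)=0$,
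$$
\int_0^\pi(\D y)^2dx\ge\frac{\nu(1/2)}\pi\int_0^\pi y^2dx,
$$
and the constant is sharp precisely for $\alpha=1/2$.
\end{example}

\begin{rem}
Theorem~\ref{thm:convex} stops at $\alpha=1/2$, which is all that problem
\eqref{P} requires. We have not proved that $\ell$ is convex on $(1/2,1)$.
Strict convexity there would give a unique optimal order in the problem
where $y(T)$ is left free.
\end{rem}


\end{document}
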